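# Rate-based dynamics in recurrent duplicate-free spiking networks: infinite-time convergence with the exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a recurrent Spiking Neural Network (SNN) without duplicate neurons stay close to its Recurrent Neural Network (RNN) counterpart over infinite time? Schmutz, Brea and Gerstner found numerically that the time-averaged distance is $O(\sqrt\alpha)$ at small load $\alpha$, and proved this for a feedforward simplification. We prove it for their fully recurrent model and determine the exact constant. We also prove that the model is duplicate-free, without their heuristic formula for the correlations. The results hold under one explicit condition on the transfer function and the input strength, which we verify for the transfer function and input they used.

---

Rate models replace spikes by their expectations. In a feedforward network, the resulting error is a sum of small, conditionally independent terms. In a recurrent network, the error is fed back, and over long times it could carry the two systems to different attractors.

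We study this problem in the model of Schmutz, Brea and Gerstner [1], measuring time in units of the membrane time constant $\tau$. Let $\phi:\mathbb R\to(0,1)$ be $C^4$, with bounded derivatives and $\phi'>0$. For $z$ standard normal, put
$$a=\mathbb E\phi(z),\qquad c=\operatorname{Var}\phi(z),\qquad \beta=\mathbb E\phi'(z),\qquad L=\sup\phi'.$$
Let $N$ be even and let $\xi$ be an $N\times p$ matrix of independent standard normals, with rows $\xi_i$. The load is $\alpha=p/N$. The weights, whose form comes from [2], are
$$J_{ij}=\frac1{cN}\sum_{\mu=1}^p\xi_{i\mu}(\phi(\xi_{j\mu})-a)\quad(i\ne j),\qquad J_{ii}=0.$$
Let $P_1$ project onto the first $N/2$ neurons ("in") and $P_2$ onto the others ("rec"). The SNN and the RNN are
$$dh=-h\,dt+J\,dZ+s\sqrt{2/p}\;P_1\xi\,dB,\tag{1}$$
$$dx=-x\,dt+J\phi(x)\,dt+s\sqrt{2/p}\;P_1\xi\,dB.\tag{2}$$
Here $B$ is a common $p$-dimensional Brownian motion. The counting process $Z_j$ has intensity $\phi(h_j(t-))$ and is obtained by thinning an independent Poisson measure. In the notation of [1], $s^2=\sigma^2/(2\tau)$. The choices made there, with $\sigma=0.5$ and $\tau=0.01$ (time in seconds), become $\phi(x)=\frac12(1+\tanh(x-2))$ and $s^2=12.5$.

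The quantities of interest are the correlation coefficients $C_{ij}$ of $x_i$ and $x_j$, defined through infinite time averages, and the distance
$$\Delta_N^{\rm rec}=\frac2N\sum_{i>N/2}\lim_{T\to\infty}\frac1T\int_0^T|h_i(t)-x_i(t)|\,dt .$$

Two kinds of rigorous result are close to this problem.

(i) *Spatial mean-field limits.* Convergence to neural fields is known on finite [3] and growing [4] time intervals. These limits average over neurons with nearly identical inputs.

(ii) *Feedforward concentration.* Theorems 3 and 4 of [1] give an $O(\sqrt\alpha)$ bound once all connections except those from "in" to "rec" are deleted. The later work [5] also concerns transmission to a downstream population. For the recurrent network, [1] supports the bound by simulation, and deduces the absence of duplicates from the unproved approximation $C_{ij}\approx\xi_i\cdot\xi_j/(|\xi_i||\xi_j|)$.

The usual contraction condition $L\|J\|<1$ fails here for every $\phi$. At small load $\|J\|\approx c^{-1/2}$, while $c<L^2$ by the Gaussian Poincaré inequality. For the transfer function of [1], $L\|J\|\approx4$. We show that the input can restore stability.

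Define
$$\kappa(R)=\frac\beta c\,\mathbb E\phi'(Rz),\qquad \tilde\kappa(R)=\frac\beta c\,\mathbb E[z^2\phi'(Rz)],\qquad \omega=\frac{\beta}{\sqrt{2\pi}\,c},$$
$$\Theta=\sup_{R>0}\max\Big\{\tilde\kappa(R),\ \sqrt{\operatorname{Var}\phi(Rz)/(cR^2)}\Big\}\ \ge 1.$$
Our condition is
$$\theta:=\tfrac12\,(\Theta+\omega/s)<1.\tag{3}$$
**For the transfer function of [1], condition (3) holds whenever $s\ge10/3$, and hence for $s^2=12.5$** (Supplementary Material, Sec. VI).

Under (3), the system
$$\begin{gathered}\kappa_1=\tfrac12\kappa(R_1),\qquad \kappa_2=\tfrac12\kappa(R_2),\qquad \lambda=1-\kappa_1-\kappa_2,\\ R_2^2=\frac{\kappa_1^2s^2}{\lambda(1+\lambda)},\qquad R_1^2=s^2+\frac{2\kappa_1s^2}{1+\lambda}+R_2^2\end{gathered}\tag{4}$$
has a unique positive solution (Sec. II). Put
$$\bar r=\tfrac12\,\mathbb E[\phi(R_1z)+\phi(R_2z)],\qquad K=\sqrt{\frac{\bar r}{\pi c\lambda}}.$$

**Theorem 1.** *Assume (3). There is a constant $C=C(\phi,s)$, and for every $\varepsilon>0$ there is $\alpha_0>0$, with the following property. Suppose that $p/\log N\to\infty$ and $\alpha\le\alpha_0$. Then, with probability over $\xi$ tending to $1$ as $N\to\infty$, the process $(h,x)$ has a unique invariant law, and the time averages above converge almost surely, from any initial condition, to their values under this law. Moreover:*

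**(I)** *The correlations satisfy*
$$\max_{i\ne j}|C_{ij}|\le C\sqrt{\frac{\log N}{p}},\qquad \frac4{N^2}\sum_{i,j>N/2}\Big|C_{ij}-\frac{\xi_i\cdot\xi_j}{|\xi_i||\xi_j|}\Big|\le\frac{\varepsilon}{\sqrt p}.$$

**(II)** *For a uniformly chosen $i>N/2$, the stationary law of $(h_i-x_i)/\sqrt\alpha$ is within Wasserstein-1 distance $\varepsilon$ of $\mathcal N(0,\bar r/(2c\lambda))$. In particular,*
$$(K-\varepsilon)\sqrt\alpha\ \le\ \Delta_N^{\rm rec}\ \le\ (K+\varepsilon)\sqrt\alpha .$$

The theorem covers fixed small loads as well as vanishing loads, such as the sequence $p=N^{1/3}$ of [1].

*(I) The true correlations vanish.*— The first bound shows that the network is duplicate-free in the sense of [1]. The second justifies the approximation of [1] at the scale $p^{-1/2}$ of a typical correlation. The Gaussian correlation density derived there from the approximation therefore describes the true correlations as $\alpha\to0$.

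*(II) The distance is asymptotic to $K\sqrt\alpha$.*— The exponent $1/2$ is sharp. To leading order, feedback acts on the spike noise by lowering its leak rate from $1$ to $\lambda$. For the parameters of [1], an approximate solution of (4) gives $\lambda\approx0.46$ and $K\approx2.9$, whereas their feedforward bound has the constant $(2c)^{-1/2}\approx5.6$. These approximate values are not used in the proofs.

Several ingredients have precedents. The latent variables and the $\ell^2$ estimate of spike noise are taken from [1]. Gaussian effective gains like $\kappa$, and the suppression of bistability by input, appear in the theory of fixed-rank networks [6,7]; for the suppression of chaos, see [8]. Removing a neuron to study correlations is the cavity method, applied to rate networks in [9]. The coupling of spike trains in Sec. III follows [10].

We do not claim that (3) is necessary, and we have not made $\alpha_0$ explicit.

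# Supplementary Material

## I. The latent drift

We assume (3) in Secs. I–V. Constants $C$ depend only on $\phi$ and $s$, and $N$ is always large. We write $|\cdot|$ for the Euclidean norm, $|v|_N=|v|/\sqrt N$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The sub-Gaussian, Bernstein and random matrix estimates below can be found in [11].

Let $G_{j\mu}=\phi(\xi_{j\mu})-a$, with rows $g_j$. Then
$$J=\frac{\xi G^T}{cN}-\Gamma,\qquad \Gamma=\operatorname{diag}\Big(\frac{\xi_i\cdot g_i}{cN}\Big).$$
Always $|g_i|^2\le p$. For $\alpha\le1$, with probability tending to $1$,
$$\|\xi\|,\|G\|\le C\sqrt N,\qquad p/2\le|\xi_i|^2\le2p\quad\text{for all }i.\tag{S1}$$
In that case $\|J\|\le C$, the rows and columns of $J$ have norm at most $C\sqrt\alpha$, and the entries of $J$ and $\Gamma$ are $O(\alpha)$.

For $v\in\mathbb R^p$, define
$$F(v)=c^{-1}\mathbb E[g_1\phi(\xi_1\cdot v)],\qquad F_0(v)=\frac\beta c\,\mathbb E[\xi_1\phi(\xi_1\cdot v)]=\kappa(|v|)\,v .$$
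Primes denote their Jacobians. The map $F$ fixes $0$ and every coordinate vector, so it is not a contraction.

**Lemma 1.**

*(a) $|F(v)_\mu|\le |v_\mu|\min\{\Theta,\ \omega(|v|^2-v_\mu^2)^{-1/2}\}$.*

*(b) $F_0'(v)$ has eigenvalue $\tilde\kappa(|v|)$ along $v$ and $\kappa(|v|)$ on $v^\perp$. Both are positive and at most $\min\{\Theta,\omega/|v|\}$.*

*(c) $|(F-F_0)(v)_\mu|\le Cv_\mu^2$ and $\|F'(v)-F_0'(v)\|\le C(1+|v|^2)|v|_\infty$.*

*Proof.* (a) Gebelein's inequality [12] states that square-integrable functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Applied to $\xi_{1\mu}$ and $\xi_1\cdot v$, it gives the first bound.

For the second, let $r^2=|v|^2-v_\mu^2$ and $\Psi(t)=\mathbb E\phi(t+rz)$. Since $\int\phi'\le1$, we have $|\Psi'|\le1/(\sqrt{2\pi}r)$. With $z'$ an independent copy of $z$, monotonicity of $\phi$ gives
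$$c|F(v)_\mu|=\tfrac12\big|\mathbb E(\phi(z)-\phi(z'))(\Psi(v_\mu z)-\Psi(v_\mu z'))\big|\le\frac{|v_\mu|}{\sqrt{2\pi}\,r}\operatorname{Cov}(\phi(z),z).$$
The last covariance equals $\beta$.

(b) We have $F_0'(v)=(\beta/c)\mathbb E[\xi_1\xi_1^T\phi'(\xi_1\cdot v)]$, which gives the eigenvalues. The identity $R\kappa(R)=\int_0^R\tilde\kappa$ gives $\kappa\le\Theta$. The bound $\omega/|v|$ follows from $\int\phi'\le1$ and $\max(1,z^2)e^{-z^2/2}\le1$.

(c) Let $\chi(z)=\phi(z)-a-\beta z$, so that $\mathbb E\chi=\mathbb Ez\chi=\mathbb E\chi'=0$. Then
$$c(F-F_0)(v)_\mu=\mathbb E[\chi(\xi_{1\mu})\phi(\xi_1\cdot v)].$$
Taylor expansion in $v_\mu\xi_{1\mu}$ shows that this is $O(v_\mu^2)$. By Gaussian integration by parts and the same expansion, its derivative in $v_\nu$ is
$$\delta_{\mu\nu}\mathbb E[\chi'(\xi_{1\mu})\phi'(\xi_1\cdot v)]+v_\nu\mathbb E[\chi(\xi_{1\mu})\phi''(\xi_1\cdot v)]=\delta_{\mu\nu}O(|v_\mu|)+v_\nu O(v_\mu^2).\qquad\square$$

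For $X\in\mathbb R^N$, let $D_X=\operatorname{diag}\phi'(X)$. For a diagonal matrix $D$, let $A(D)=G^TD\xi/(cN)$.

**Lemma 2.** *Given $\varepsilon,R>0$, there is $\eta>0$ such that, for small $\alpha$, the following holds with probability tending to $1$. For $l=1,2$, all $|v|\le R$ and all $X$ with $|P_l(X-\xi v)|_N\le\eta$,*
$$\Big|\frac{G^TP_l\phi(X)}{cN}-\frac{F(v)}2\Big|+\Big\|A(P_lD_X)-\frac{F'(v)}2\Big\|+\Big|\frac{\mathbf 1^TP_l\phi(X)}N-\frac{\mathbb E\phi(|v|z)}2\Big|\le\varepsilon .$$

*Proof.* First take $X=\xi v$, with $v$ in an $\eta$-net of the ball. Tested against fixed unit vectors, each term is the deviation of an average of independent, uniformly sub-exponential variables. By Bernstein's inequality it exceeds $\varepsilon/20$ with probability at most $e^{-c_\varepsilon N}$. The net, together with $1/4$-nets of the unit spheres, requires at most $[81(1+2R/\eta)]^p$ tests for each term. For small $\alpha$, a union bound gives the claim with $\varepsilon/2$ at all net points.

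Now let $v'$ be the net point nearest to a general $v$, so that $|P_l(X-\xi v')|_N\le C\eta$. By Hölder's inequality, the three deterministic functions of $v$ are Lipschitz uniformly in $p$. By (S1), the first and third empirical terms change by $O(\eta)$.

For the second term, let $I$ be the set of indices in block $l$ with $|X_j-\xi_j\cdot v'|>\sqrt\eta$. Then $|I|\le C\eta N$. For a fixed set $I$, the submatrix of rows $\xi_I$ satisfies $\mathbb P(\|\xi_I\|>\sqrt{|I|}+\sqrt p+t)\le e^{-t^2/2}$. If $\alpha\le\eta$, a union bound gives $\|\xi_I\|\le C\sqrt{N\eta\log(1/\eta)}$ for all sets of this size. Splitting the rows into $I$ and its complement shows that the second term changes by $O(\sqrt{\eta\log(1/\eta)})$. Choose $\eta$ small. $\square$

Let $\mathcal E$ be the event that (S1) holds and that Lemma 2 holds for the finitely many tolerances needed below. An event concerning the noise holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(N^{-k})$ for every $k$, uniformly in $\xi\in\mathcal E$ and in the times and neurons involved. Except in Step 3 of Sec. IV and in the estimate of $Q$ in Sec. V, expectations are over the noise, with $\xi\in\mathcal E$ fixed.

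## II. Attraction to a Gaussian trajectory

Fix $\theta<\theta_1<\theta_2<\theta_3<1$.

On the rectangle $[0,\omega/2s]\times[0,\Theta/2]$ of pairs $(\kappa_1,\kappa_2)$, we have $\lambda\ge1-\theta$ and $R_1\ge s$. By Lemma 1(b), the system (4) defines a continuous map of this rectangle into itself, so Brouwer's theorem gives a solution. Every positive solution lies in the rectangle. Fix one.

Extend $B$ to negative times. Let $u,\bar y$ be the stationary solutions of
$$du=-u\,dt+s\sqrt{2/p}\,dB,\qquad \dot{\bar y}=-\lambda\bar y+\kappa_1u,$$
and put $\bar x=\xi\bar y+P_1\xi u$. Direct integration gives
$$\mathbb E\,u(t)\cdot u(t')=s^2e^{-|t-t'|},\quad \mathbb E\,\bar y\cdot u=\frac{\kappa_1s^2}{1+\lambda},\quad \mathbb E|\bar y|^2=R_2^2,\quad \mathbb E|\bar y+u|^2=R_1^2 .$$
Call a time window *$\eta$-typical* if, throughout it, these four quantities are within $\eta$ of their expectations and $|u|_\infty,|\bar y|_\infty\le\eta$.

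For fixed $\eta$ and fixed length, a window is atypical with probability exponentially small in $p$. Indeed, the coordinates of $\sqrt p\,(u,\bar y)$ are independent copies of one continuous Gaussian process, whose supremum on the window has Gaussian tails. This handles the maximum norms. For the inner products, apply Bernstein's inequality on a fine finite grid. Between grid points, apply it to the squared moduli of continuity of the coordinates. Since $p/\log N\to\infty$, windows are typical w.o.p.

**Lemma 3.** *Given $\varepsilon,R>0$, there are $T_0\ge1$ and $\eta>0$, independent of $p$, with the following property. Suppose that $[0,4T_0]$ is $\eta$-typical, and that on this window an absolutely continuous path $y$ satisfies $|y|\le R$ and*
$$|\dot y+y-\tfrac12F(y+u)-\tfrac12F(y)|\le\eta,\tag{S2}$$
$$|y(0)\cdot(u(t)-e^{-t}u(0))|\le\eta.\tag{S3}$$
*Then $|y-\bar y|\le\varepsilon$ on $[3T_0,4T_0]$.*

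*Proof.* Here $C$ may depend on $R$, and $o(1)$ denotes a quantity that vanishes, uniformly in $p$, when first $\eta\to0$ and then $T_0\to\infty$.

*Step 1: the feedback cannot cancel the input.* Put $a_1=\frac12\kappa(|y+u|)$ and $a_2=\frac12\kappa(|y|)$, both in $[0,\Theta/2]$. By Lemma 1(c),
$$\dot y=(a_1+a_2-1)y+a_1u+f_1+f_2,\qquad |f_1|_1\le C,\quad|f_2|\le\eta .$$
Fix $t$ and let $\rho(r)=y(r)\cdot u(t)$. Since $u(r)\cdot u(t)\ge-\eta$ and $|u(t)|_\infty\le\eta$, we have $\dot\rho\ge(a_1+a_2-1)\rho-C\eta$. By (S3), $\rho(0)\ge-Ce^{-t}-\eta$. Hence
$$y(t)\cdot u(t)\ge-e^{(\Theta-1)t}(Ce^{-t}+\eta+C\eta t).$$
As $\Theta<2$, this gives $y\cdot u\ge-o(1)$ on $[T_0,4T_0]$.

*Step 2: no single pattern is retrieved.* On that interval, for every $\mu$,
$$\sum_{\nu\ne\mu}(y_\nu+u_\nu)^2\ge|u|^2+2y\cdot u-u_\mu^2-2y_\mu u_\mu\ge s^2-o(1).$$
Lemma 1(a) and (3) give $\frac d{dt}|y_\mu|\le-(1-\theta_1)|y_\mu|+C\eta$. Thus $|y|_\infty=o(1)$ on $[2T_0,4T_0]$.

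*Step 3: contraction.* On $[2T_0,4T_0]$, both $y$ and $\bar y$ solve
$$\dot v=-v+\tfrac12F_0(v+u)+\tfrac12F_0(v)+o(1).$$
For $y$ this follows from Step 2 and $|(F-F_0)(v)|\le C|v||v|_\infty$. For $\bar y$ it follows from typicality and (4).

Every $v$ on the segment from $y$ to $\bar y$ has $v\cdot u\ge-o(1)$, and so $|v+u|\ge s-o(1)$. By Lemma 1(b), the nonlinear term is $\theta_1$-Lipschitz on this segment. Hence $\frac d{dt}|y-\bar y|\le-(1-\theta_1)|y-\bar y|+o(1)$. $\square$

Step 3 also applies to the processes $\bar y$ built from two solutions of (4). They are arbitrarily close, so they have the same $R_1,R_2$. This proves uniqueness in (4).

Write $\mathcal If(t)=\int_0^te^{-(t-r)}f(r)\,dr$, and let $(\mathcal F_t)$ be the filtration of the noise. An adapted process $X$ is *$\eta$-admissible* if
$$X=P_1\xi u+J\,\mathcal I\phi(X)+n,\qquad \sup_{[t,t+1]}|n|_N\le\eta\ \text{ w.o.p. for }t\ge\log N .$$
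Let $x^{(i)}$ solve (2) with the $i$th column of $J$ set to zero. Unless stated otherwise, $h$, $x$ and $x^{(i)}$ start from $0$.

**Theorem 2.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for small $\alpha$, every $\eta$-admissible process satisfies*
$$\sup_{[t,t+1]}|X-\bar x|_N\le\varepsilon\quad\text{w.o.p. for }t\ge2\log N .$$
*For any $\eta>0$ and small $\alpha$, the processes $x$, $x^{(i)}$ and $h$ are $\eta$-admissible.*

*Proof.* Put $y=G^T\mathcal I\phi(X)/(cN)$. Then $|y|\le C$ and
$$\dot y=-y+\frac{G^T\phi(X)}{cN},\qquad X-\xi y-P_1\xi u=n-\Gamma\,\mathcal I\phi(X).$$
Apply Lemma 3 on the window $[t_0,t+1]$ of length $4T_0$. For small $\eta$ and $\alpha$, Lemma 2 with $v=y+u$ and $v=y$ gives (S2) with the required tolerance. Given $\mathcal F_{t_0}$, the process in (S3) is a scalar Ornstein–Uhlenbeck process started at $0$, with noise amplitude $O(p^{-1/2})$. So (S3) fails with conditional probability exponentially small in $p$. The first claim follows from $|X-\bar x|_N\le C|y-\bar y|+\eta+C\alpha$.

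For $x$, we have $n=-e^{-t}P_1\xi u(0)$. For $x^{(i)}$, there is an additional term of Euclidean norm at most $C$. For $h$, the additional term is
$$m(t)=\int_0^te^{-(t-r)}J\,dM(r),\qquad dM=dZ-\phi(h)\,dt .$$
Let $\rho(m)=\sqrt{p+|m|^2}$ and $f=e^\rho$. We have $|\nabla\rho|\le1$ and $\|\nabla^2\rho\|\le p^{-1/2}$, and the jumps of $m$ are bounded. Since $\|J\|_F^2\le Cp$, the drift of $f(m(t))$ is at most
$$f\Big(-\frac{|m|^2}\rho+C\|J\|^2+\frac{C\|J\|_F^2}{\sqrt p}\Big)\le f\,(C\sqrt p-\rho)\le e^{C'\sqrt p}-f .$$
Thus $\mathbb Ef(m(t))\le e^{C'\sqrt p}$, and optional stopping gives
$$\mathbb P\Big(\sup_{[t,t+1]}|m|_N>r\Big)\le2e^{(C'\sqrt\alpha-r)\sqrt N}.\tag{S4}$$
This proves admissibility of $h$. $\square$

## III. Contraction and existence of time averages

Call a diagonal matrix $D$ with entries in $[0,L]$ *stable* if $\|A(D)\|\le\theta_1$. Define
$$D_{X,X'}=\int_0^1D_{X+r(X'-X)}\,dr,\qquad\text{so that}\qquad\phi(X)-\phi(X')=D_{X,X'}(X-X').$$
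Let $X,X'$ be admissible, possibly equal, and let $D=D_{X,X'}$. By Theorem 2, the segment between them is close to $\bar x$. For any $\varepsilon>0$ and small $\eta,\alpha$, Lemmas 2 and 1(c) therefore give
$$\|A(P_1D)-\tfrac12F_0'(\bar y+u)\|+\|A(P_2D)-\tfrac12F_0'(\bar y)\|\le\varepsilon\tag{S5}$$
w.o.p. on $[t,t+1]$, for $t\ge2\log N$. Since $R_1>s$, Lemma 1(b) gives $\|A(D)\|\le\theta+\varepsilon$ on typical windows. So $D$ is stable w.o.p. It remains stable if one entry is set to zero, which changes $A(D)$ by $O(\alpha)$.

**Lemma 4.** *For small $\alpha$ and stable $D_1,\dots,D_n$, we have $\|JD_1\cdots JD_n\|\le C\theta_2^n$. If $D(\cdot)$ is stable on $[r,t]$, the propagator $\Phi$ of $\dot v=(-I+JD)v$ satisfies $\|\Phi(t,r)\|\le Ce^{-(1-\theta_2)(t-r)}$.*

*Proof.* If $\Gamma$ is omitted, the product equals $\xi A(D_1)\cdots A(D_{n-1})G^TD_n/(cN)$, which has norm at most $C\theta_1^n$. Fix $n_0$ with $C\theta_1^{n_0}\le\theta_2^{n_0}/2$. Restoring $\Gamma$ changes a product of $n_0$ factors by $O(\alpha)$, so for small $\alpha$ that product has norm at most $\theta_2^{n_0}$. Cut a general product into blocks of length $n_0$. The second claim follows from the series
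$$\Phi(t,r)=e^{-(t-r)}\sum_{n\ge0}\int_{r<t_n<\dots<t_1<t}JD(t_1)\cdots JD(t_n)\,dt_1\cdots dt_n .\tag{S6}$$
$\square$

**Lemma 5.** *Let $\alpha$ be small and $\xi\in\mathcal E$. Then $(h,x)$ has a unique invariant law. The time averages of $x_i$, $x_ix_j$ and $|h_i-x_i|$ converge almost surely to their stationary means, from any initial condition. From the zero initial condition, the law of $(h(t),x(t))$ converges to the invariant law, together with its first two moments.*

*Proof.* We first show that two solutions driven by the same noise approach each other almost surely.

For two RNN solutions $x,x'$, the terms $n$ tend to zero. By the proofs of Theorem 2 and (S5), for all large integers $j$ the matrix $D_{x,x'}$ is stable on $[j,j+1]$, unless the window ending at $j+1$ is atypical or (S3) fails there for one of the solutions.

Almost surely, these exceptional $j$ have upper density at most some deterministic $\delta_N\to0$. For atypical windows this is the ergodic theorem for $(u,\bar y)$. For (S3) it is the strong law for bounded martingale differences, applied along arithmetic progressions of disjoint windows. Each exceptional interval costs a factor at most $C$, including the constant of Lemma 4 for the following stable stretch. Hence
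$$\limsup_{t\to\infty} t^{-1}\log|x-x'|\le-(1-\theta_2)+C\delta_N<0 .$$

For two SNN solutions $h,h'$, call a spike emitted in only one of them a mismatch. Between mismatches, $h-h'$ decays at rate $1$. Therefore
$$\mathbb P(\text{no mismatch after }t\mid\mathcal F_t)\ge\exp(-L|h(t)-h'(t)|_1).\tag{S7}$$
The rates are bounded, so for fixed $N$ all moments of the potentials are bounded in time. By Fatou's lemma, $\liminf_t|h-h'|_1<\infty$ almost surely. Lévy's zero–one law now shows that there are almost surely finitely many mismatches. Thus $h-h'\to0$.

By (S7) and continuity of the flow of (2), the process $(h,x)$ is Feller. Its moments are bounded, so it has an invariant law. Comparison with a stationary solution gives convergence to this law, and hence its uniqueness and ergodicity. The moment bounds and the ergodic theorem give the remaining claims. $\square$

It therefore suffices to estimate the solutions started from $0$, uniformly for large times. Put $\ell=3\log N/(1-\theta_2)$. A stable stretch of length $\ell$ contracts by a factor $CN^{-3}$.

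## IV. Bounds on the true correlations

We prove Theorem 1(I). Let $\Sigma(T)$ be the covariance matrix of $x(T)$, for $T\ge4\ell$, and let $\Sigma=\lim_{T\to\infty}\Sigma(T)$.

*Step 1: a formula for the covariance.* Let $\Phi$ be the propagator for $D=D_x$. For the additive-noise equation (2), the Clark–Ocone formula [13] reads
$$x(T)=\mathbb E[x(T)\mid\mathcal F_{T-2\ell}]+s\sqrt{2/p}\int_{T-2\ell}^T\mathbb E[\Phi(T,t)\mid\mathcal F_t]\,P_1\xi\,dB(t).\tag{S8}$$
Let $x'$ start from $0$ at time $T-2\ell$. It is independent of $\mathcal F_{T-2\ell}$, and Theorem 2 applies to it after a time shift. Since $|x-x'|\le|x(T-2\ell)|+C\sqrt N$, Lemma 4 on $[T-\ell,T]$ gives $\mathbb E|x(T)-x'(T)|^2=O(N^{-5})$. The covariance of the first term in (S8) therefore has norm $O(N^{-5})$.

With $S=P_1\xi\xi^TP_1/N$, we obtain
$$\Sigma(T)=\frac{2s^2}\alpha\int_{T-2\ell}^T\mathbb E\big[\Phi(T,t)\,S\,\tilde\Phi(T,t)^T\big]\,dt+O(N^{-5}).\tag{S9}$$
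Here $\tilde\Phi$ is built from a Brownian motion $\tilde B$ that agrees with $B$ until time $t$ and continues independently. The propagators in (S9) always have norm at most $e^{C\ell}=N^{O(1)}$, so failures of w.o.p. events contribute negligibly. In particular, Lemma 4 gives $\|\Sigma\|\le C/\alpha$.

*Step 2: all variances are bounded below.* By (S8), Cauchy–Schwarz and Jensen's inequality,
$$\Sigma_{ii}(T)\ge\frac{2s^2}{p|\xi_i|^2}\int_0^1\big(\mathbb E\,e_i^T\Phi(T,T-r)P_1\xi\xi_i\big)^2dr .$$
By (S6) and (S1), for $r\le1$,
$$e^r\,e_i^T\Phi(T,T-r)P_1\xi\xi_i=\mathbf 1_{i\le N/2}|\xi_i|^2+\int_{T-r}^Te_i^TJD_xP_1\xi\xi_i\,dt+O(pr^2),$$
and the integrand is always $O(p)$. For $i\le N/2$, the right side is at least $p/2-Cpr$.

For $i>N/2$, the integrand equals $\xi_i^TA(P_1D_x)\xi_i$. This is at least $p/C$ w.o.p., by (S5) and the positivity in Lemma 1(b). The expectation of the right side is then at least $pr/C-Cpr^2$. Integrating over small $r$ gives, in both cases,
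$$\min_i\Sigma_{ii}\ge1/C.\tag{S10}$$

*Step 3: off-diagonal entries.* Fix $i\ne j$ and $t\in[T-2\ell,T]$. The difference $d=x-x^{(i)}$ satisfies
$$\dot d=(-I+JD_{x,x^{(i)}})d+Je_i\,\phi(x_i^{(i)}),\qquad|d|\le C\sqrt N .$$
Lemma 4 on $[T-3\ell,T]$ gives $|d|\le C$ on $[T-2\ell,T]$ w.o.p.

Let $\hat D$ be $D_{x^{(i)}}$ with its $i$th entry set to zero. This matrix does not depend on the row $\xi_i$. Let $\mathcal G$ be the event that $\xi\in\mathcal E$ and that, for both $B$ and $\tilde B$ and throughout $[T-2\ell,T]$,
$$D_x\text{ and }\hat D\text{ are stable},\qquad\|D_x-\hat D\|_F\le C.$$
Given $\xi\in\mathcal E$, this event holds w.o.p. Put
$$q=\lceil3\log N\rceil,\qquad\delta=\sqrt{pq}/N,\qquad\|V\|_q=(\mathbb E\,\mathbf 1_{\mathcal G}|V|^q)^{1/q},$$
where the expectation now includes $\xi$.

By (S6), $\Phi S\tilde\Phi^T$ is a sum of integrals of products $Y_0D_1Y_1\cdots D_nY_n$. The sequence $(Y_k)$ has the form $(J,\dots,J,S,J^T,\dots,J^T)$, and each $D_k$ is a value of $D_x$ for $B$ or $\tilde B$. For $k\le l$, let
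$$H_{k,l}=Y_kD_{k+1}\cdots D_lY_l,$$
and define $\hat H_{k,l}$ by replacing each $D$ by the corresponding $\hat D$. The matrix $S$ obeys the same bounds as $J$ on its norm, rows, columns and entries. On $\mathcal G$, Lemma 4 therefore bounds the norms, columns and entries of $H_{k,l}$ and $\hat H_{k,l}$ by
$$C\theta_2^{l-k},\qquad C\sqrt\alpha\,\theta_2^{l-k},\qquad C\alpha\,\theta_2^{l-k},\tag{S11}$$
respectively.

For $m\ne i$, we can write $(\hat H_{k,l})_{im}=e_i^TY_kv$, where $v=\hat D_{k+1}\hat H_{k+1,l}e_m$, or $v=e_m$ if $l=k$. We have $v_i=0$. Also, $v$ does not depend on $\xi_i$, because only matrix entries with both indices different from $i$ enter it.

Hence $(\hat H_{k,l})_{im}$ equals $\xi_i\cdot b$ or $g_i\cdot b$ for a vector $b$ independent of $\xi_i$. On $\mathcal G$, (S1) and (S11) give $|b|\le C\theta_2^{l-k}\sqrt p/N$. Replace $b$ by $0$ whenever it violates this bound. This preserves independence and changes nothing on $\mathcal G$. Since $\xi_i$ and $g_i$ are centered sub-Gaussian vectors and $N^{1/q}\le C$,
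$$\Big\|\max_{m\ne i}|(\hat H_{k,l})_{im}|\Big\|_q\le C\theta_2^{l-k}\delta.\tag{S12}$$

Now use the telescoping identity
$$(H_{k,n})_{ij}=(\hat H_{k,n})_{ij}+\sum_{l=k+1}^n\sum_m(\hat H_{k,l-1})_{im}(D_l-\hat D_l)_{mm}(H_{l,n})_{mj}.$$
For the terms $m\ne i$, use (S12), Cauchy–Schwarz and $\|D_l-\hat D_l\|_F\le C$. For $m=i$, use the entry bound in (S11). The numbers $w_k=\|(H_{k,n})_{ij}\|_q$ then satisfy
$$w_k\le C(n-k+1)\theta_2^{n-k}\delta+C\alpha\sum_{l>k}\theta_2^{l-k}w_l .$$
For small $\alpha$, backward induction gives $w_k\le C\theta_3^{n-k}\delta$. Summing the two series (S6),
$$\big\|(\Phi(T,t)S\tilde\Phi(T,t)^T)_{ij}\big\|_q\le C\delta\,e^{-2(1-\theta_3)(T-t)} .$$
Insert this in (S9), use Jensen's inequality, and let $T\to\infty$ by Fatou's lemma. This gives
$$(\mathbb E_\xi\,\mathbf 1_{\mathcal E}|\Sigma_{ij}|^q)^{1/q}\le C\delta/\alpha=C\sqrt{q/p}.$$
By Markov's inequality, $\mathbb P(\mathcal E,\ |\Sigma_{ij}|>eC\sqrt{q/p})\le N^{-3}$. A union bound and (S10) prove the first inequality of (I).

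*Step 4: typical pairs.* Let $\bar\Sigma$ be the covariance matrix of $\bar x$, and let $E=\Sigma-\bar\Sigma$. We have $\|\bar\Sigma\|\le C/\alpha$ and $\operatorname{tr}\bar\Sigma\le CN$. For $i,j>N/2$, we have $\bar\Sigma_{ij}=R_2^2\,\xi_i\cdot\xi_j/p$.

Given $\eta\in(0,1)$, Theorem 2 gives $\mathbb E|x(T)-\bar x(T)|^2\le\eta^2N$ for small $\alpha$. By Cauchy–Schwarz, $E$ has trace norm at most $C\eta N$. Since $\|E\|\le C/\alpha$,
$$\sum_i|E_{ii}|\le C\eta N,\qquad\|E\|_F^2\le C\eta N^2/p,\qquad\|\bar\Sigma\|_F^2\le CN^2/p .$$
For $i,j>N/2$, the variances in both matrices are bounded below. Hence
$$\Big|C_{ij}-\frac{\xi_i\cdot\xi_j}{|\xi_i||\xi_j|}\Big|\le C|E_{ij}|+C|\bar\Sigma_{ij}|\min\{1,|E_{ii}|+|E_{jj}|\}.$$
By Cauchy–Schwarz, the average of the right side is at most $C\sqrt{\eta/p}$. This completes the proof of (I). $\square$

## V. The exact distance between the two networks

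We prove Theorem 1(II). Fix a tolerance $\eta>0$, take $\alpha$ small, and let $t\ge2\ell$. Define
$$m_\lambda(t)=\int_0^te^{-\lambda(t-r)}dM(r),\qquad\zeta=Jm_\lambda,\qquad w=\frac{G^Tm_\lambda}{cN}.$$
Conditionally on the whole path $B$, the $M_j$ are orthogonal martingales with jump intensities at most $1$. Thus, as quadratic forms,
$$\mathbb E[m_\lambda m_\lambda^T\mid B]\le CI,\qquad\mathbb E[ww^T\mid B]\le CI/N.\tag{S13}$$

*Step 1: $h-x$ is close to $\zeta$.* Put $D=D_{x,h}$ and $\bar\kappa=\kappa_1+\kappa_2=1-\lambda$. The jumps cancel in $d=h-x-\zeta$, and
$$\dot d=(-I+JD)d+(JD-\bar\kappa)\zeta .$$
Since $\zeta=\xi w-\Gamma m_\lambda$,
$$|(JD-\bar\kappa)\zeta|_N\le C|(A(D)-\bar\kappa)w|+C\alpha|m_\lambda|_N .$$
By (S5), Lemma 1(b), typicality and (4), the matrix $A(D)-\bar\kappa I$ is w.o.p. within $\eta$ of a matrix $\Pi$ that depends only on $B$, has rank at most $2$, and has norm at most $C$. By (S13), $\mathbb E|\Pi w|^2\le C/N$ and $\mathbb E|w|^2\le C\alpha$.

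The fourth moments of $|\zeta|_N$ and $|d|_N$ are bounded. This follows from (S4), its analogue with leak rate $\lambda$, and $|h-x|_N\le|m|_N+C$. Exceptional events are therefore negligible. Duhamel's formula and Lemma 4 on $[t-\ell,t]$ give
$$\mathbb E|d(t)|_N^2\le C\alpha\,(\eta^2+1/p+\alpha).\tag{S14}$$

*Step 2: the squared weights are uniform on average.* Write
$$J_{ij}^2=\frac{\alpha}{cN}(1+Q_{ij}),\qquad Q_{ij}=\frac{(\xi_i\cdot g_j)^2}{cp}-1\quad(i\ne j),\qquad Q_{ii}=-1 .$$
Let $i,i',j,j'$ be distinct. The four products $\xi_i\cdot g_j$, $\xi_{i'}\cdot g_j$, $\xi_{i'}\cdot g_{j'}$ and $\xi_i\cdot g_{j'}$, divided by $\sqrt{cp}$, converge jointly to independent standard normals as $p\to\infty$. Their moments of every order are bounded. Hence $\mathbb E_\xi[Q_{ij}Q_{i'j}Q_{i'j'}Q_{ij'}]\to0$, and
$$\mathbb E_\xi\|Q\|^4\le\mathbb E_\xi\operatorname{tr}\big[(QQ^T)^2\big]=o(N^4).$$
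We may therefore add the condition $\|Q\|\le\eta N$ to $\mathcal E$.

*Step 3: $\zeta_i$ is nearly Gaussian.* Choose $i>N/2$ uniformly, independently of the noise. Then $\zeta_i(t)/\sqrt\alpha$ is the terminal value of a martingale with jumps $O(\sqrt\alpha)$ and predictable quadratic variation
$$V=\int_0^te^{-2\lambda(t-r)}\frac1{cN}\sum_j(1+Q_{ij})\phi(h_j(r))\,dr\le C .$$
By Theorem 2 and Lemma 2, $N^{-1}\sum_j\phi(h_j(r))$ is w.o.p. within $\eta$ of $\bar r$ for $r\ge\ell$. Also $|Q\phi(h)/N|_N\le\eta$. Consequently,
$$\mathbb E\Big|V-\frac{\bar r}{2c\lambda}\Big|\le C\eta .$$

We use the martingale central limit theorem [14] in the following form. If square-integrable martingales started at $0$ have jumps bounded by constants tending to $0$, and their terminal predictable variations converge in probability to a constant $v$, then their terminal values converge in law to $\mathcal N(0,v)$. With bounded second moments, the convergence also holds in Wasserstein-1 distance.

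For small enough $\eta$ and $\alpha$, the law of $\zeta_i(t)/\sqrt\alpha$ is therefore within $\varepsilon/2$ of $\mathcal N(0,\bar r/(2c\lambda))$, uniformly in $\xi\in\mathcal E$ and $t\ge2\ell$. By (S14), the law of $(h_i(t)-x_i(t))/\sqrt\alpha$ is within $\varepsilon$ of the same normal law. Let $t\to\infty$, using Lemma 5. The mean absolute value of this normal law is $K$, which completes the proof of Theorem 1. $\square$

## VI. The parameters of Schmutz, Brea and Gerstner

**Theorem 3.** *For $\phi(x)=\frac12(1+\tanh(x-2))=(1+e^{4-2x})^{-1}$, we have $\Theta<1.27$ and $\omega<2.43$. Hence (3) holds for all $s\ge10/3$.*

*Proof.* Put $V(R)=R^{-2}\operatorname{Var}\phi(Rz)$ and $U(R)=\mathbb E[z^2\phi'(Rz)]$.

*Step 1: finitely many integrals.* We use the following error bound [15, Theorem 5.1]. Suppose that $f$ is analytic in the strip $|\operatorname{Im}x|<b$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M_0$ on each horizontal line. Then the trapezoidal sum of step $\delta$ differs from $\int_{\mathbb R}f$ by at most $2M_0/(e^{2\pi b/\delta}-1)$.

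Write each expectation as an integral in $x=Rz$, and take $\delta=1/2$ and $b=\pi/4$. The sums $\frac12\sum_{k\in\mathbb Z}f(k/2)$ are:

| $R^2$ | $1/2$ | $1$ | $2$ | $4$ | $8$ |
|---|---|---|---|---|---|
| $\mathbb E\phi(Rz)$ | 0.04063 | 0.06767 | 0.11551 | 0.18052 | 0.25014 |
| $\mathbb E\phi(Rz)^2$ | 0.00583 | 0.02049 | 0.05775 | 0.12062 | 0.19660 |
| $U(R)$ | 0.1324 | 0.1685 | 0.1561 | | |

In the strip, $\operatorname{Re}e^{4-2x}\ge0$, so $|\phi|\le1$ and $|\phi'|\le1$. We can take $M_0=e^{\pi^2/16}$ for the first two rows and $M_0=(1+\pi^2/8)e^{\pi^2/16}$ for the third. Including rounding, the errors are below $2\cdot10^{-4}$ and $5\cdot10^{-4}$, respectively. Since $\phi'=2(\phi-\phi^2)$, the column $R^2=1$ gives
$$c\ge0.01568,\qquad\beta\le0.09516,\qquad\beta/c<6.07,\qquad\omega<2.43 .$$

*Step 2: all dyadic values of $R^2$.* For $R^2\le1/4$, the Gaussian Poincaré inequality and $\phi'(x)\le2e^{2x-4}$ give
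$$V\le4e^{8R^2-8}<0.01,\qquad U\le2(1+4R^2)e^{2R^2-4}<0.13 .$$
For $R^2\ge16$, we have $V\le1/(4R^2)\le1/64$. For $R^2\ge4$, we have $U\le2/(e\sqrt{2\pi}R)<0.15$. Together with the table, these bounds give $V\le0.0224$ and $U\le0.17$ whenever $R^2\in2^{\mathbb Z}$.

*Step 3: interpolation.* With $y=R^{-2}$,
$$V=\frac{y^2}{4\pi}\iint(\phi(x)-\phi(x'))^2e^{-y(x^2+x'^2)/2}dx\,dx',\qquad U=\frac{y^{3/2}}{\sqrt{2\pi}}\int x^2\phi'(x)e^{-yx^2/2}dx .$$
Both integrals are log-convex in $y$, by Hölder's inequality. Let $y=(1+t)2^k$ with $0\le t\le1$. Then $V$ and $U$ exceed the larger of their values at $2^k$ and $2^{k+1}$ by a factor at most $((1+t)2^{-t})^2<1.062^2$. Thus $V<0.02527$ and $U<0.192$ for all $R$, and
$$\Theta\le\max\Big\{6.07\times0.192,\ \sqrt{0.02527/0.01568}\Big\}<1.27 .$$
Finally, for $s\ge10/3$, we have $\Theta+\omega/s<1.27+0.729<2$. $\square$
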